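# Wiser on Every Question?

Claude

*Autonomous unpublished manuscript*

## On the limits of jury theorems for judgment sets

**Abstract**

Suppose that individuals judge several logically connected propositions. Given the truth, their opinions are independent, identically distributed, and more likely right than wrong on each proposition. Can some consistent, possibly randomized, aggregation rules make the group's reliability on every proposition rise to one as the group grows, without ever falling? We prove that they can for a class of agendas which includes the doctrinal paradox. For rankings they can if and only if there are at most five alternatives; the obstruction with six involves opinion distributions without full support. For selecting $k$ out of $m$ candidates, where $2\le k\le m-2$ and $k\ne m/2$, the failure is total: a rule that is never less reliable than one individual on any proposition is never more reliable either, however large the group.

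## 1 Introduction

Does the wisdom of crowds extend from one question to several connected questions? And if majority voting does not deliver it, might another rule do so?

A jury theorem has two conclusions. The non-asymptotic one says that larger groups are more reliable, and the asymptotic one identifies the limit. Dietrich and Spiekermann (2013) examine the causal foundations of the independence premise behind these conclusions. Their framework allows opinions to be judgment sets, but their jury theorems count an opinion simply as correct or incorrect. They close by asking for jury theorems for judgment sets and other non-binary opinions. We study how far their Theorem 2, the classical jury theorem, can be extended in this direction.

The asymptotic conclusion is easy to keep. If individuals are competent on every proposition, the propositionwise majority of a large group is very probably true, and hence consistent. But at any finite size it may be inconsistent, and repairing it can make the group worse than a single member on some proposition. We show that whether this can be avoided depends on the agenda.

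The closest earlier work is of two kinds. The first evaluates particular rules, or finds optimal ones in a specified probabilistic model. Examples are List and Goodin (2001) on plurality voting, Young (1988) and Caragiannis et al. (2016) on rankings, and List (2005), Bovens and Rabinowicz (2006) and Bozbay et al. (2014) on connected propositions. The second proves impossibility theorems for rules that decide each proposition from the votes on that proposition alone (List and Pettit 2002, Dokow and Holzman 2010). We restrict neither the form of the rule nor the pattern of an individual's errors. We know of no earlier theorem that settles the non-asymptotic question in this generality for the families considered here. Liu (2026) classifies failures of monotonicity on a single question that arise from varying problem difficulty. Our failures arise even though no problem is hard.

Section 2 defines the question. Section 3 gives a general possibility theorem. Section 4 locates the exact boundary for rankings and for committees. All proofs are in the Appendix.

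## 2 What a jury theorem for judgment sets should say

An *agenda* is a non-empty set $X\subseteq\{0,1\}^m$. Its members are the consistent judgment sets on propositions $1,\dots,m$. The state $\mathbf x$ and the opinions $\mathbf o_1,\mathbf o_2,\dots$ take values in $X$. For a distribution $\mu$ on $X$, let $p_j(\mu)$ be the probability of accepting proposition $j$, and write $p(\mu)$ for the vector of these probabilities. We make two assumptions.

**State-Conditional Independence (SI).** Given the state, the opinions are independent.

**Propositionwise Competence (PC).** Given any state $x$, all opinions have the same distribution $\mu$, and $\mu$ is *competent for* $x$: that is, $|p_j(\mu)-x_j|<\frac12$ for every $j$.

Competence may differ between propositions, and may be perfect on some. We evaluate reliability conditional on the state, as we must if the conclusions are to hold for every prior.

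A *rule* of size $n$ assigns a lottery over $X$ to each profile in $X^n$. It knows neither $x$ nor $\mu$. Its *reliability* on $j$ is the probability that its outcome is correct on $j$. Its *gain* on $j$ is this reliability minus that of one individual. A rule is *safe* if, under SI and PC, no gain is ever negative. For instance, a dictatorship is safe, since all its gains are zero.

**Definition.** An agenda *admits a jury theorem* if there are rules $F_1,F_2,\dots$ of sizes $1,2,\dots$, with $F_1$ returning the sole opinion, and a number $n_0$, such that under SI and PC the reliability of $F_n$ on each proposition

- weakly increases in $n$;
- strictly increases from $n_0$ onwards, unless individuals are infallible on that proposition;
- converges to one.

There is only one way in which this can fail. Call a competent distribution a *trap* if individuals sometimes err under it, and yet every safe rule of every size has zero gain there on every proposition.

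**Proposition 1.** An agenda admits a jury theorem if and only if it has no trap.

SI is the special case of Dietrich and Spiekermann's Problem-Conditional Independence in which the problem is just the state. Our negative results therefore also limit theorems based on their more general premise.

## 3 Agendas that admit a jury theorem: a general theorem

Let $P$ be the convex hull of $X$, that is, the set of coherent probability assignments to the propositions. A *literal* is a proposition or its negation, with $p_{\neg j}=1-p_j$.

Call the agenda *clausal* if $P$ consists of all $p\in[0,1]^m$ that satisfy some list of conditions of the forms

$$\sum_{a\in K}p_a\ge1\qquad\text{or}\qquad\sum_{a\in K}p_a=1,$$

where each $K$ is a set of literals. These are the probabilistic counterparts of 'at least one of these is true' and 'exactly one of these is true'. Every set $X$ can be described by such statements. The requirement is that they also describe its convex hull.

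**Theorem 1.** Every clausal agenda admits a jury theorem.

Known descriptions of polytopes supply several examples.

- *The doctrinal paradox*, with any number of premises and their conjunction as the conclusion. The conditions are Fréchet's sharp bounds on the probability of a conjunction.
- *Choosing one option out of several*, and more generally *one-to-one assignments*, by the Birkhoff–von Neumann theorem.
- *Strict rankings of at most five alternatives*, with one proposition for each pairwise comparison. Here $P$ is the set of points in the cube satisfying $p_{a\succ b}+p_{b\succ c}+p_{c\succ a}\ge1$ for all distinct $a,b,c$ (Dridi 1980).

So inconsistent majorities do not by themselves prevent a jury theorem. The proof finds one safe rule that improves every fallible competent distribution a little, and applies it repeatedly to groups, groups of groups, and so on. It is an existence proof and gives no useful bound on $n_0$.

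## 4 Application to rankings and committees

The number five in the last example cannot be raised. To say by how much safety fails, let the *worst loss* $\lambda$ of a rule be the smallest non-negative number such that all its gains under SI and PC are at least $-\lambda$.

**Theorem 2.** The agenda of strict rankings of $N$ alternatives admits a jury theorem if and only if $N\le5$. For $N\ge6$ there is a trap in which individuals have reliability at least $\frac23$ on every comparison. Moreover, there are three comparisons, each with individual reliability $\frac23$ at this trap, on which the gains of any rule of size $n$ and worst loss $\lambda$ sum to at most $4\cdot12^n\lambda$.

The trap is simple. Let the true ranking, best first, be $a_1a_2a_3b_1b_2b_3$. Each individual holds one of the following with equal probability:

$$y_1=a_2a_3b_1a_1b_2b_3,\qquad y_2=a_1a_3b_2a_2b_1b_3,\qquad y_3=a_1a_2b_3a_3b_1b_2.$$

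Each ranking gets three of the fifteen comparisons wrong, and no two share an error. Pairwise majorities in a large group thus reveal the truth almost certainly. Yet no safe rule does better than one individual on any comparison.

Two qualifications are needed. First, the unavoidable loss really is exponentially small. Consider the rule that follows the propositionwise majority if it is consistent and has at least 60% support throughout, and otherwise follows a random individual. On any agenda its worst loss is at most $e^{-n/50}$, by Hoeffding's inequality. At our trap its reliabilities converge to one. So the exponential form of the bound in Theorem 2 cannot be improved.

Second, the trap gives some rankings probability zero. This matters for the limit.

**Proposition 2.** Suppose $P$ has non-empty interior in $\mathbb R^m$, as it does for rankings. Then there are safe rules of sizes $1,2,\dots$ whose reliabilities under SI and PC weakly increase, and converge to one whenever $\mu$ has full support.

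Such convergence must be arbitrarily slow for $N\ge6$, even if competence stays well above $\frac12$. Within total variation distance $\eta$ of the trap, a safe rule of size $n$ gains at most $(n+1)\eta$.

Full support offers no escape from our last result. The *$k$-of-$m$ agenda* consists of the vectors with exactly $k$ ones. The group might, for instance, have to identify the best two of five applicants.

**Theorem 3.** Let $1\le k\le m-1$.

(a) If $2\le k\le m-2$ and $k\ne m/2$, then every safe rule for the $k$-of-$m$ agenda, of any size, has zero gain on every proposition at every distribution.

(b) The $k$-of-$m$ agenda admits a jury theorem if and only if $k=1$, $k=m-1$ or $(k,m)=(2,4)$.

Part (a) resembles Arrow's theorem, but its only requirement on the rule is epistemic. A group that must be at least as reliable as a dictator on each candidate is exactly as reliable as a dictator.

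## 5 Conclusion

Independence and competence do not suffice for a jury theorem on judgment sets, even if the rule may be chosen freely. Table 1 summarizes the cases settled here.

*Table 1: Jury theorems under SI and PC.*

| Agenda | Jury theorem? |
|---|---|
| Clausal, including the doctrinal paradox | yes |
| Rankings of at most five alternatives | yes |
| Rankings of six or more alternatives | no |
| $1$-of-$m$, $(m-1)$-of-$m$, $2$-of-$4$ | yes |
| $k$-of-$2k$ with $k\ge3$ | no |
| All other $k$-of-$m$ with $0<k<m$ | no, and safe rules never gain |

The negative results concern exact guarantees on each proposition. They leave room for theorems that tolerate small losses or trade one proposition against another. A combinatorial description of all agendas without traps remains open.

## A Appendix: Proofs

The *drift* $V(\mu)$ of a rule of size $n$ is its expected outcome minus $p(\mu)$. It is a polynomial map in $\mu$ of degree at most $n$. The gain on $j$ is $V_j$ if $x_j=1$, and $-V_j$ otherwise. We write

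$$t_j=p_j-\tfrac12,\qquad R_x=\{p\in P:|p_j-x_j|<\tfrac12\text{ for all }j\},\qquad \Omega=\bigcup_{x\in X}R_x.$$

Safety means that $t_jV_j\ge0$ for all $j$ whenever $p(\mu)\in\Omega$.

Safety is preserved by adding ignored individuals and by mixing rules. It is also preserved by *composition*, in which one rule is applied to the outcomes of another in disjoint subgroups. Indeed, those outcomes are again independent, identically distributed and competent.

**Proof of Proposition 1.** The rules in a jury theorem are safe, so at a trap their reliabilities cannot all converge to one.

Conversely, suppose there is no trap. By Hilbert's basis theorem, the ideal generated by the drift coordinates of all safe rules is generated by those of finitely many. Let $F$ be an equal mixture of these rules, of some size $d\ge2$. Their gains cannot cancel. So $F$ has non-zero drift at every competent distribution other than the point mass on the state.

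Let $G_r$ be the $r$-fold composition of $F$, of size $d^r$. Fix a competent $\mu$, and let $\mu_r$ be the distribution of the outcome of $G_r$. Each reliability weakly increases in $r$, so $V(\mu_r)=p(\mu_{r+1})-p(\mu_r)\to0$. Any limit point of $(\mu_r)$ is therefore competent and has zero drift, and so is the point mass on the state. Hence the reliability $\beta_r$ of $G_r$ on any given proposition converges to one.

For each $j$, the ideal generated by the $j$-th drift coordinates of $G_1,G_2,\dots$ is generated by the first $r_0$ of them, where $r_0$ can be chosen independently of $j$. If $\beta_{r_0}=\beta_0$, these generators all vanish at $\mu$, by monotonicity. Then $\beta_r=\beta_0$ for all $r$, and so $\beta_0=1$.

Let $F_n$ follow one individual with probability $1/n$, and otherwise apply $G_r$ with $r=\lfloor\log_dn\rfloor$. Its reliability is $\beta_0+(1-1/n)(\beta_r-\beta_0)$. This has the three required properties, with $n_0=d^{r_0}$. ∎

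Theorem 1 needs three lemmas. For a face $\phi$ of $P$, let $\Lambda_\phi$ be the linear space parallel to $\phi$, and let $\phi^\circ$ be its relative interior. Within its affine hull, $P$ is defined by one affine inequality $\ell\ge0$ per facet. Write $\ell_0$ for the linear part of $\ell$. Call a polynomial map $V:\mathbb R^m\to\Lambda_P$ *tangent* if, for every facet, $\ell_0(V)=\ell h_\ell$ for some polynomial $h_\ell$.

**Lemma 1.** If $V$ is tangent, then for all small $\varepsilon>0$ some rule has drift $\varepsilon V(p(\mu))$.

*Proof.* Every polynomial in $\mu$ of degree at most $d$ is the expectation of a unique symmetric function of $d$ independent draws (cf. Halmos 1946). To see this, make the polynomial homogeneous using $\sum_y\mu(y)=1$ and compare coefficients.

Take $d\ge2$ larger than the degrees of $V$ and of all $h_\ell$. Let $\tilde V$ represent $V$ with $d$ draws, and let $\tilde h_\ell$ represent $h_\ell$ with $d-1$ draws. For a profile $o$, put

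$$z(o)=\frac1d\sum_io_i+\varepsilon\tilde V(o).$$

By uniqueness, $\tilde V$ takes values in $\Lambda_P$, and

$$\ell(z(o))=\frac1d\sum_i\ell(o_i)\bigl(1+\varepsilon\tilde h_\ell(o_{-i})\bigr),$$

since both sides are symmetric with expectation $\ell(p)(1+\varepsilon h_\ell(p))$. For small $\varepsilon$ all these numbers are non-negative, so $z(o)\in P$. Let the rule use a lottery with mean $z(o)$. ∎

Call a face $\phi$ *steerable* if there is a polynomial map $v:\mathbb R^m\to\Lambda_\phi$ with $t_jv_j>0$ on $\Omega\cap\phi^\circ$ for every coordinate $j$ that varies on $\phi$.

**Lemma 2.** If every face of $P$, including $P$ itself, is steerable, then there is no trap.

*Proof.* For each face $\phi$ we construct a tangent map $V^\phi$ such that $t_jV^\phi_j\ge0$ on $\Omega$ for all $j$, with strict inequality on $\Omega\cap\phi^\circ$ if $j$ varies on $\phi$. We use downward induction on dimension.

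Let $v$ steer $\phi$. Let $G$ be the sum of the $V^\psi$ over the faces $\psi\supsetneq\phi$, with $G=0$ if $\phi=P$. Let $b$ be the product of all $t_j$ and of all facet functions $\ell$ that do not vanish identically on $\phi$.

Fix $x\in X$ and a coordinate $j$ varying on $\phi$. Let $B$ be the closure of $\{p\in R_x:t_jv_j<0\}$. Suppose $p\in B$ and $b(p)\ne0$. Then $p\in R_x$, and every facet through $p$ contains $\phi$. So $p\in\psi^\circ$ for some face $\psi\supseteq\phi$. Since $t_jv_j\le0$ at $p$, we have $\psi\neq\phi$, and hence $G_j(p)\ne0$.

We now use the Łojasiewicz inequality (Bochnak et al. 1998, Corollary 2.6.7). It says that if, on a compact semialgebraic set, a polynomial $g$ vanishes wherever a polynomial $f$ does, then $|g|^e\le C|f|$ on that set for some positive integer $e$ and constant $C$. Thus $b^{2e}\le C|G_j|$ on $B$. As $b$ is bounded on $P$, the same $e$ and $C$ can serve all pairs $(x,j)$. Put

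$$V^\phi=G+\eta\,b^{2e}v,$$

with $\eta>0$ so small that $\eta C|v_j|\le1$ on $P$ for all $j$. Wherever the second term has the wrong sign in $\Omega$, the first is at least as large in absolute value. On $\Omega\cap\phi^\circ$ we have $b\ne0$, which gives strictness. Finally, $V^\phi$ is tangent: if a facet contains $\phi$ then $\ell_0(v)=0$, and otherwise $\ell$ divides $b$.

Every $p\in R_x\setminus\{x\}$ lies in the relative interior of a face $\phi$ of positive dimension. Lemma 1 applied to $V^\phi$ gives a safe rule with a positive gain there. ∎

**Lemma 3.** Suppose the affine hull of a face $\phi$ is defined by fixing the coordinates that are constant on $\phi$, together with equations $\sum_{a\in K}p_a=1$ for certain sets $K$ of literals. Suppose also that at each point of $\Omega\cap\phi$, each such $K$ has a member with $p_a>\frac12$. Then $\phi$ is steerable.

*Proof.* The constant coordinates equal 0 or 1. Discard them, along with any equations that become trivial. Each remaining $K$ has at least two literals, on distinct propositions. With the convention $v_{\neg j}=-v_j$, the space $\Lambda_\phi$ is given by the equations $\sum_{a\in K}v_a=0$.

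We work on $U=\Omega\cap\phi^\circ$, which we may assume non-empty. There $0<|t_j|<\frac12$ for all $j$. The symbols $\lesssim$ and $\asymp$ hide positive constants that do not depend on $p\in U$. 'Rational' means a quotient of polynomials whose denominator has no zero on $U$.

*Step 1: a direction with the right signs.* At a given $p$, call the two most probable members $a_1,a_2$ of $K$ its *leaders*, breaking ties arbitrarily, with $p_{a_1}>\frac12$. All other members have $p_a<\frac14$. The equation for $K$ reads

$$|t_{a_2}|-|t_{a_1}|=\sum_{a\in K\setminus\{a_1,a_2\}}p_a.\tag{1}$$

Form a graph on the propositions by linking the two leaders of each $K$. Let $\omega_j$ be the largest $|t_i|$ in the component of $j$, and put

$$u_j=\operatorname{sign}(t_j)\bigl(\min\{2\omega_j,\tfrac12\}-|t_j|\bigr).$$

The leaders of $K$ share the same $\omega$, so $u_{a_1}+u_{a_2}=|t_{a_2}|-|t_{a_1}|$. Every other member has $|t_a|>\frac14$, so $u_a=-p_a$. By (1), $u\in\Lambda_\phi$.

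If $\omega_j<\frac14$, the bracket defining $u_j$ lies in $[\omega_j,2\omega_j]$ and $p_j\in(\frac14,\frac34)$. Otherwise the bracket equals $\min\{p_j,1-p_j\}$. In either case $u_j$ has the sign of $t_j$, and

$$|u_j|\asymp\omega_j\,p_j(1-p_j).\tag{2}$$

*Step 2: rational functions of the same signs and sizes.* For $a\in K$ define

$$n_a=t_a+\sum_{c\in K}p_c^2(p_a-p_c).$$

Let $g=p_{a_1}-p_{a_2}$. By (1), $|t_{a_2}|\le g\le2|t_{a_2}|$, and the non-leaders have total probability at most $g$. We estimate the sum in $n_a$.

- For $a=a_2$, the term $c=a_1$ lies in $[-g,-g/4]$, and the other terms total between $0$ and $g/8$. So $-n_{a_2}\asymp g$.
- For a non-leader the sum is no larger than for $a_2$. So $n_a\le t_a<-\frac14$.
- For $a=a_1$ the sum lies in $[p_{a_2}^2g,2g]$. Either $t_{a_1}\ge\frac14$ or $p_{a_2}\ge1/(4m)$. So $n_{a_1}\asymp g$.

Write $n_j^K$ for $n_a$ if the literal $a$ is $j$, and for $-n_a$ if it is $\neg j$. For distinct $i,j$ occurring in $K$, put

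$$\tau^K_{ji}=\frac{n_j^Kn_i^K}{(n_j^K)^2+(n_i^K)^2}.$$

This function is rational and bounded, and has the sign of $t_jt_i$. Its absolute value is $\asymp1$ if both $i$ and $j$ are leaders, and $\lesssim|t_{a_2}|$ if exactly one is.

Start with $s_j=t_j$, and perform $m$ rounds of the simultaneous update

$$s_j\leftarrow s_j+\sum_{K,i}\tau^K_{ji}s_i,$$

summing over all $K$ and $i\ne j$ such that both $i$ and $j$ occur in $K$. All terms are bounded and have the sign of $t_j$. Following a path in the graph shows that $|s_j|\gtrsim\omega_j$ at the end.

Also $|s_j|\lesssim\omega_j$, by induction on the rounds. This is immediate if $\omega_j\ge\frac14$. Otherwise $j$ is a leader in every $K$ in which it occurs. The other leader $i$ contributes $\lesssim\omega_i=\omega_j$, and each non-leader contributes $\lesssim|t_{a_2}|\le\omega_j$.

By (2), the rational functions $w_j=p_j(1-p_j)s_j$ therefore satisfy $u_j/w_j\in[1/C,C]$ on $U$, for some constant $C$.

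*Step 3: a polynomial direction.* Let $\Pi(p)$ be the orthogonal projection onto the space $\{(v_j/w_j(p))_j:v\in\Lambda_\phi\}$. Its entries are rational, by the formula $M(M^\top M)^{-1}M^\top$ for a basis matrix $M$. It belongs to the compact set $\mathcal P$ of orthogonal projections whose range contains a vector with all entries in $[1/C,C]$.

For each $\Pi\in\mathcal P$ some vector $r$ makes all entries of $\Pi r$ positive, and the same $r$ works for nearby projections. A partition of unity gives a continuous choice $r(\Pi)$. By compactness and the Stone–Weierstrass theorem, we can take $r$ to be polynomial.

Now $v_j=w_j\cdot(\Pi\,r(\Pi))_j$, with $\Pi=\Pi(p)$, defines a rational map into $\Lambda_\phi$ with $t_jv_j>0$ on $U$. Express it in a basis of $\Lambda_\phi$ and multiply by the square of a common denominator. The result steers $\phi$. ∎

**Proof of Theorem 1.** The affine hull of a face is defined by the conditions that hold with equality throughout it. If $p\in R_x$, every listed set $K$ contains a literal true in $x$, and this literal has probability above $\frac12$. So Lemma 3 applies to every face. Lemma 2 and Proposition 1 complete the proof. ∎

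**Proof of Theorem 2.** For $N\le5$, apply Theorem 1 and Dridi's description of $P$. Let $N\ge6$, and take the state and the rankings $y_1,y_2,y_3$ from Section 4. In these rankings and those displayed below, put any further alternatives at the bottom in a fixed order. Let $\mu^*$ be uniform on $y_1,y_2,y_3$.

*Step 1: an inequality.* Call the comparison of $a_i$ with $b_j$ *matched* if $i=j$ and *crossed* otherwise. For a ranking $y$, define

$$f(y)=1+\#\{\text{crossed errors}\}-\#\{\text{matched errors}\}.$$

Then $f\ge0$; this is a fence inequality (Grötschel et al. 1985). Indeed, if there are matched errors, choose among them the index $i$ whose $b_i$ is ranked highest. Every other such index $j$ gives $b_i\succ b_j\succ a_j$, and so a crossed error.

Let $\nu$ be uniform on the six rankings $a_kb_ia_ib_ja_jb_k$ with $\{i,j,k\}=\{1,2,3\}$. Each has two matched errors and one crossed error. Each $y_i$ has one matched error and no crossed error. So $f=0$ on the support of $q=\frac12(\mu^*+\nu)$.

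Under $q$, individual reliability is $\frac12$ on matched comparisons, $\frac{11}{12}$ on crossed ones, and at least $\frac7{12}$ on the rest.

*Step 2: the gains at $q$.* Consider a rule of size $n$ with worst loss $\lambda$. By continuity, its gains are at least $-\lambda$ whenever all individual reliabilities are at least $\frac12$. This applies at $q$.

Fix a matched comparison $c$, and take two rankings $x,x'$ that differ only on $c$. Let $\mu_s$ put weight $s$ on $q$ and weight $(1-s)/2$ on each of $x$ and $x'$. For $0\le s\le\frac12$, all individual reliabilities under $\mu_s$ are at least $\frac12$, whether the state is $x$ or $x'$. Hence $|V_c(\mu_s)|\le\lambda$ on this interval.

By Chebyshev's extremal inequality, a polynomial of degree at most $n$ bounded by $\lambda$ on $[-1,1]$ is bounded by $(3+\sqrt8)^n\lambda$ at the point $3$. After rescaling, $|V_c(q)|\le6^n\lambda$.

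*Step 3: transfer to $\mu^*$.* At both $q$ and $\mu^*$, the expectation of $f$ at the rule's outcome equals the sum of the matched gains minus the sum of the crossed gains. At $q$ it is therefore at most $(3\cdot6^n+6)\lambda\le4\cdot6^n\lambda$.

Each profile is at most $2^n$ times as likely under $\mu^*$ as under $q$. Since $f\ge0$, the expectation at $\mu^*$ is at most $4\cdot12^n\lambda$. (A similar use of shared supports restricts Bernoulli factories; see Niazadeh et al. 2021.) At $\mu^*$ individuals make no crossed errors, so no crossed gain is positive. The three matched gains thus sum to at most $4\cdot12^n\lambda$.

*Step 4: $\mu^*$ is a trap.* Let $\lambda=0$. At $\mu^*$ the outcome almost surely has $f=0$ and no crossed error, hence exactly one matched error. By safety each matched error has probability at most $\frac13$, so each has probability exactly $\frac13$.

An outcome with $b_i\succ a_i$ and no crossed error satisfies $a_j\succ b_i\succ a_i\succ b_j$ for both $j\ne i$. It therefore makes every error that $y_i$ makes. So no gain is positive. ∎

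**Proof of Proposition 2.** Let $b$ be the product of the facet functions, and let $U=\Omega\cap P^\circ$. For any polynomials $g_j$, the map with coordinates $V_j=b\,t_jg_j^2$ is tangent. By Lemma 1, for small $\varepsilon$ a safe rule implements $p\mapsto p+\varepsilon V(p)$. This map sends $U$ into itself, since it multiplies each $\ell$ by $1+\varepsilon h_\ell>0$.

Fix a compact $S\subseteq U$ and $\eta\in(0,1)$, and use the maximum norm. The points $x+s(p-x)$, with $x\in X$, $p\in S\cap R_x$ and $\eta/2\le s\le1$, form a compact subset of $U$. Choose $\delta\in(0,\eta)$ so that its closed $\delta$-neighbourhood lies in $U$. On that neighbourhood, the function equal to $(x_j-p_j)/(bt_j)$ in $R_x$ is continuous and positive. By Stone–Weierstrass we can arrange that $\|V(p)-(x-p)\|\le\delta$ there.

Take $\varepsilon\le\frac12$ sufficiently small. By induction, the $r$-th iterate of $p\in S\cap R_x$ is within $\delta$ of $x+(1-\varepsilon)^r(p-x)$, as long as $(1-\varepsilon)^r\ge\eta/2$. Choosing $r$ with $(1-\varepsilon)^r\in[\eta/2,\eta]$ gives a safe rule that brings every point of $S$ within $2\eta$ of its state.

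Exhaust $U$ by increasing compact sets $S_i$. Starting from the identity $G_0$, obtain $G_i$ by following $G_{i-1}$ with such a rule, chosen for the image of $S_i$ under $G_{i-1}$ and for $\eta=2^{-i}$. With $n$ individuals, use the last $G_i$ of size at most $n$. Reliabilities then weakly increase. They converge to one on $U$, which contains $p(\mu)$ for every competent $\mu$ of full support. ∎

**Proof of Theorem 3.**

*Proof of part (a).* We compare parities of leading terms, as in Springer's (1955) treatment of quadratic forms. Negating all propositions if necessary, assume $2\le k<m/2$. Put $r=k-1$. Split the first $2r$ propositions into pairs $D_1,\dots,D_r$, and let $D_0$ contain the remaining $m-2r\ge3$.

In the affine space of signed measures on $X$ with total mass one, let $L$ be the subspace on which $t_1=\dots=t_{2r}=0$. Use affine coordinates $(\rho,t)$ on the whole space, with $\rho\in L$ and $t=(t_1,\dots,t_{2r})$.

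Every vector in $(0,1)^m$ with sum $k$ equals $p(\mu)$ for some $\mu$ of full support. On $L$ the probabilities in $D_0$ sum to one. So $L$ contains non-empty open sets $L_1$ and $L_0$ of full-support distributions such that

- in $L_1$, one fixed member of $D_0$ has probability above $\frac12$, and the others below;
- in $L_0$, all members of $D_0$ have probability below $\frac12$.

Suppose a safe rule has a drift $V$ that is not identically zero. Group the terms of $V(\rho,t)$ by their degree vector $\alpha$, where $\alpha_i$ is the total degree in the two variables of $D_i$. Choose weights $c_i>0$ such that a unique occurring $\alpha$ minimizes $\sum_ic_i\alpha_i$. Let $W\not\equiv0$ be the corresponding part of $V$. Every outcome has exactly $k$ ones, so $\sum_jV_j=0$, and hence

$$\sum_jW_j=0.\tag{3}$$

We recover $W$ from $V$ by scaling the variables of each $D_i$ by $\delta^{c_i}$, dividing by $\delta^{\sum c_i\alpha_i}$, and letting $\delta\downarrow0$. So the weak sign conditions that safety imposes for small $\delta$ pass to $W$.

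First take $\rho\in L_1$, and $t$ with opposite signs within every pair. For small $\delta$, exactly $k$ propositions have probability above $\frac12$ and the rest below. The distribution is thus competent for some state, and safety prescribes a weak sign for each $W_j$.

Now negate both variables of $D_i$. This multiplies $W$ by $(-1)^{\alpha_i}$, and reverses the prescribed sign exactly for $j\in D_i$. If $W_j\not\equiv0$, then $W_j$ is non-zero at some such point, since these points form an open set. Therefore, for each $i\ge1$,

$$\alpha_i\text{ is odd}\iff j\in D_i.$$

It follows that all $j$ with $W_j\not\equiv0$ belong to a single class $D_h$, where $0\le h\le r$.

Next take $\rho\in L_0$. Let both variables of $D_h$ be positive (or those of $D_1$, if $h=0$), and give every other pair opposite signs. Again exactly $k$ propositions are above $\frac12$ and the rest below, so safety applies. But now it prescribes the same sign for all members of $D_h$. By (3), $W$ vanishes on this open set, and hence identically. This is a contradiction.

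*Proof of part (b).* If $k=1$ or $k=m-1$, the agenda is clausal and Theorem 1 applies.

If $(k,m)=(2,4)$, then $P=\{p\in[0,1]^4:\sum_jp_j=2\}$, which is steered by $v_j=t_j$. On any proper face some $p_j$ equals 1 or 0, and a state whose region meets the face agrees with this value. Among the other three propositions, or respectively their negations, the probabilities sum to one and one is true in that state. So Lemma 3 applies. Lemma 2 and Proposition 1 give a jury theorem.

By part (a), only the case $m=2k\ge6$ remains. Consider the opinions that accept proposition 1. Some competent distribution has exactly these as its support. So a safe rule accepts proposition 1 on every profile of such opinions. It thereby induces a safe rule for the $(k-1)$-of-$(2k-1)$ agenda, which has no gains by part (a). Every fallible competent distribution on these opinions is therefore a trap. ∎
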